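# Characterizing the Optimality Gap of Over-the-Air Primal-Dual Optimization via Self-Excited Oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computing (AirComp) lets many devices enforce private convex constraints through one superimposed transmission. In the distributed primal-dual scheme DPD-AirComp, a device stays silent whenever its message is too large for its channel. The known analysis bounds the resulting optimality gap by a term proportional to the number of silent devices. We ask whether this gap exists, and what creates it. We assume Slater's condition, fading powers with bounded densities, diminishing step sizes, a fixed and sufficiently large cap on the multipliers, and a small outage level $q$. We prove that the averaged iterate is asymptotically feasible, and that its asymptotic gap is at most a constant times the error of linearizing the constraints at a distance of order $q$ from the optimum. The gap is thus zero for affine constraints and $O(q^2)$ for smooth ones. For a class of fading laws that includes Rayleigh and Rician fading, two-dimensional examples attain this bound up to constants, almost surely and from every initial point. Their only rest point is optimal, and their gap is produced by a self-excited oscillation. We also show that a growing cap can destroy feasibility at every power scaling. Finally, for constraints with subgradients of constant norm, we find the sharp threshold on the multipliers that the scheme can support.

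## I. Introduction

Many decisions in wireless networks, from charging schedules to spectrum allocation, must respect requirements that only individual devices know. Primal-dual methods suit this situation, since each device can keep its own Lagrange multiplier and the server needs only the sum of the weighted subgradients [2]. Over-the-air computing delivers such a sum in a single transmission [3]. Mitsiou *et al.* [1] combined these two ideas in the DPD-AirComp algorithm.

A device with limited peak power cannot invert a deep fade, and in DPD-AirComp it then skips the round. Whether it does so depends on the size of its message, and hence on its multiplier and on the current iterate. Outages are therefore part of the feedback loop of the algorithm. This paper studies their long-run effect.

### A. Related Works

Truncated channel inversion is widely used in over-the-air federated learning [4], where unequal participation reweights the objective [5]. The resulting errors can be removed by changing the protocol, for instance through long-term error feedback [6], or through normalization and postponed broadcasts [7]. For problems with constraints, error feedback was studied in [8]. In [9], an exact penalty was used to solve min-max problems over a noiseless channel with unknown positive gains.

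Nonlinear processing of updates has also been examined outside wireless systems. In [10], the bias of gradient clipping was tightly characterized, while in [11] it was shown that sampled constraints can give augmented primal-dual dynamics a wrong equilibrium. Both negative results rest on a displaced fixed point. Error-free saddle-point dynamics can oscillate [12], but averaging removes the effect of these oscillations [2].

The closest work is [1]. Its Theorem 2 bounds the asymptotic gap of DPD-AirComp by a multiple of the average number of silent users. Its Corollary 1 asserts that the expected constraint violation vanishes when the dual set is enlarged over time. We know of no sharper upper bound, and of no lower bound, for this iteration.

### B. Motivation and Contributions

The analysis in [1] charges every missing message as an error. However, a user that is heard too rarely sees its constraint violated and raises its multiplier, which compensates for the loss. It is therefore unclear whether partial participation costs anything in the limit. Under the assumptions of Section III, our contributions are as follows.

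- For a fixed, sufficiently large cap and a small outage level $q$, we prove almost sure asymptotic feasibility. We bound the asymptotic gap by a constant times $\omega(2qR)$, where $\omega$ is the modulus of smoothness of the constraints at the optimum and $R$ bounds the diameter of the domain. The bound contains no factor for the number of users, and it is of second order for smooth constraints.
- If the density of the fading power is also bounded away from zero near the origin, we give a matching worst-case lower bound for every modulus. In these examples, the global constraint set is a line segment. For one fixed smooth problem, the gap is positive at all sufficiently large power scalings.
- In the same settings, the power scaling that guarantees zero gap for smooth, strongly convex constraints with a large condition number $\kappa$ is of order exactly $\sqrt\kappa$.
- We give a counterexample to the feasibility claim of [1] for growing dual sets. For constraints with subgradients of constant norm, we determine the sharp threshold for exact convergence.

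These results describe DPD-AirComp and are not limits on all protocols. The proofs adapt three known tools: a Lur'e-type storage function, as used in network flow control [13], the drift bound for multipliers under Slater's condition [14], and the avoidance of unstable points by stochastic approximation [15]. The versions needed here are proved in full.

### C. Notation

$\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $\ell_1$ norm, and $t^+=\max\{t,0\}$. The projection onto a set $\mathcal S$ is $\mathcal P_{\mathcal S}$, and $\mathbb 1\{\cdot\}$ is an indicator. We write a.s. for almost surely.

## II. Problem Statement and AirComp Model

### A. The Constrained Problem

A server and $N$ users, indexed by $\mathcal N=\{1,\dots,N\}$, wish to solve

$$\min_{x\in\mathcal X} f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\ \ i\in\mathcal N. \tag{1}$$

The set $\mathcal X\subset\mathbb R^D$ is compact and convex. Each $f_i:\mathbb R^D\to\mathbb R$ is convex, and $g_i$ is a fixed measurable selection of its subgradients. We fix an optimal point $x^*$, with value $f^*$. The total violation at $x$ is $V(x)=\sum_{i\in\mathcal N}f_i(x)^+$.

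### B. The DPD-AirComp Iteration

In round $k$, user $i$ knows its channel $h_i^k$. It transmits $\lambda_i^kg_i(x^k)/(\sqrt\beta h_i^k)$ if this signal has energy at most $P$, where $\beta>0$ is the power scaling. Its participation indicator is thus

$$\xi_i^k=\mathbb 1\big\{\beta P|h_i^k|^2\ge\|\lambda_i^kg_i(x^k)\|^2\big\}. \tag{2}$$

With receiver noise $n^k$, step sizes $a_k$, and a cap $\Lambda$ on the multipliers, Algorithm 1 of [1] reads

$$x^{k+1}=\mathcal P_{\mathcal X}\Big[x^k-a_k\Big(g_0(x^k)+\sum_{i\in\mathcal N}\xi_i^k\lambda_i^kg_i(x^k)+\sqrt\beta\,n^k\Big)\Big], \tag{3}$$

$$\lambda_i^{k+1}=\mathcal P_{[0,\Lambda]}\big[\lambda_i^k+a_kf_i(x^k)\big]. \tag{4}$$

The initial point is any element of $\mathcal X\times[0,\Lambda]^N$. Let $Z_k=\sum_{j<k}a_j$ and $S_k=\sum_{j<k}a_j^2$. For a sequence $(y^j)$, write $\mathrm{av}_k[y]=Z_k^{-1}\sum_{j<k}a_jy^j$. The output of the algorithm is $\hat x^k=\mathrm{av}_k[x]$.

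## III. Convergence Analysis

The following assumptions hold throughout.

**Assumption 1.** The diameter of $\mathcal X$ is at most $R$. On $\mathcal X$, we have $\|g_i\|\le G$ for $0\le i\le N$, and $|f_i|\le F$ for $i\in\mathcal N$. Some $\bar x\in\mathcal X$ satisfies $f_i(\bar x)\le-\gamma$ for all $i\in\mathcal N$, where $0<\gamma\le GR$.

**Assumption 2.** The channel vectors are i.i.d. over rounds. Each $|h_i|^2$ has a finite mean and a density bounded by $\rho$. The noise vectors are i.i.d., independent of the channels, and zero-mean Gaussian with covariance $\sigma^2I/D$, where $\sigma>0$.

The step sizes are deterministic and positive, with $Z_k\to\infty$ and $\sup_kS_k<\infty$.

Let $\zeta=GR/\gamma\ge1$. By Slater's condition, optimal multiplier vectors $\lambda^*$ exist and satisfy $\|\lambda^*\|_1\le\zeta$ [2]. Hence,

$$f_0(x)-f^*\ge-\sum_i\lambda_i^*f_i(x)^+\ge-\zeta V(x),\qquad x\in\mathcal X. \tag{5}$$

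We measure the error by

$$\mathcal E(x)=f_0(x)-f^*+\tfrac\Lambda2V(x).$$

If $\Lambda\ge4\zeta$, then (5) shows that $\mathcal E$ dominates both $|f_0-f^*|$ and $\Lambda V/4$.

Next, we define the *outage level* and the transient term

$$q=\frac{2\rho\Lambda^2G^2}{\beta P},\qquad \varepsilon_k=\frac{R^2+2N\Lambda^2+(M^2+NF^2)S_k}{2Z_k},$$

where $M^2=G^2(1+N\Lambda)^2+\beta\sigma^2$. In each round, a user is silent with probability at most $q/2$. Finally, the *modulus of smoothness at the optimum* is

$$\omega(s)=\max_{i\in\mathcal N}\omega_i(s),\qquad \omega_i(s)=\max_{\|z\|\le s}\big(f_i(x^*+z)-\langle g_i(x^*),z\rangle\big)^+.$$

For small $s$, only active constraints contribute, and $\omega(s)=O(s)$. Moreover, $\omega(s)=O(s^2)$ if the gradients are Lipschitz near $x^*$, and $\omega=0$ if the constraints are affine.

**Theorem 1.** *Let $\Lambda>R+4\zeta$ and $q\le1/\zeta$. Then, for every $k\ge1$,*

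$$\mathbb E\,\mathcal E(\hat x^k)\le\varepsilon_k+\Big(\zeta+\frac{\varepsilon_k}{\gamma}\Big)\omega(2qR). \tag{6}$$

*Moreover, a.s., $V(\hat x^k)=O(1/Z_k)$ and $\limsup_k\mathcal E(\hat x^k)\le\zeta\,\omega(2qR)$.*

*Proof:* See Appendix A. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, $\mathbb E\,\mathcal E(\hat x^k)\le\varepsilon_k$ if every user $i$ satisfies one of the following:*

*(a) $\|g_i\|$ is constant on $\mathcal X$.*

*(b) For some $m>0$, $f_i$ is $m$-strongly convex with a $\kappa m$-Lipschitz gradient, and $q\le1/(4\sqrt\kappa)$.*

*(c) The user replaces $\|\lambda_i^kg_i(x^k)\|$ by $\lambda_i^kG$ in (2).*

*Proof:* See Appendix A. ∎

We now show that the last term of (6) is unavoidable. Consider the problems with

$$N=1,\qquad \mathcal X=[-\tfrac12,\tfrac12]\times\{0\},\qquad f_0(x)=-x_1,\qquad\Lambda=40. \tag{7}$$

Let $\Gamma=\liminf_k\big(f_0(\hat x^k)-f^*\big)$.

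**Theorem 2.** *Suppose that the density of $|h_1|^2$ is at least $\rho_0>0$ on an interval $(0,u_0)$. Set $R=F=1$, $G=3$, $\gamma=1/3$, and $\delta=\rho_0/(4\beta P)$. Let $\beta$ be so large that $q\le1/9$ and $\beta P>18/u_0$. The problems below have the form (7) and satisfy the hypotheses of Theorem 1. Each bound holds a.s., for every initial point and every admissible step size sequence.*

*(a) Let $\Omega:[0,\infty)\to[0,\infty)$ be convex, with $\Omega(0)=0$ and $0<\Omega(s)\le s$ on $(0,1]$. There is a constraint, depending on $\beta$, with $\omega\le\Omega$ and*
$$\Gamma\ge\tfrac1{120}\,\Omega(\delta/480).$$

*(b) There is a strongly convex quadratic constraint with condition number at most $9/\delta^2$ and $\Gamma\ge\delta^2/28800$.*

*(c) For each integer $n\ge2$, there are a constant $c_n>0$ and a continuously differentiable constraint, both independent of $\beta$, such that $\omega(s)\le2s^2$ on $[0,1]$ and $\Gamma\ge c_n\delta^{2+2/(n-1)}$ whenever $\delta\le2^{1-n}$.*

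*Proof:* See Appendix B. ∎

The next result shows why the cap in Theorem 1 is kept fixed.

**Theorem 3.** *Replace $\Lambda$ in (4) by any deterministic sequence $\Lambda_k\to\infty$. Consider minimizing $-x$ over $[-1,1]$ subject to $f_1(x)=x\le0$. For every $\beta>0$, with positive probability, $x^k\ge1/2$ for all $k\ge1$. Consequently, $\liminf_k\mathbb E\,V(\hat x^k)>0$.*

*Proof:* See Appendix C. ∎

**Remark 1.** For a given fading law, $\delta$ is a fixed multiple of $q$. Theorems 1 and 2(a) therefore match up to constant factors inside and outside the modulus, which we have not optimized. For $\omega(s)\le s^{1+\nu}$ with $0\le\nu\le1$, the worst-case gap is $\Theta(q^{1+\nu})$. Likewise, Corollary 1(b) and Theorem 2(b) show that, for large $\kappa$, guaranteeing zero gap requires $\beta$ of order $\sqrt\kappa$, and that this order suffices.

**Remark 2.** Under the hypotheses of Theorem 1, every rest point of the mean dynamics is optimal. At such a point, $x$ minimizes $f_0+\sum_i\mu_if_i$ over $\mathcal X$, where $\mu_i=\mathbb E[\xi_i\lambda_i]$. Moreover, $\mu_i=0$ if $f_i(x)<0$, and $\mu_i\ge\Lambda/2$ if $f_i(x)>0$. Thus $\mathcal E(x)\le0$.

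The gap arises because the iterates do not settle. In Theorem 2, the subgradient is longer where the constraint is violated, so the user is silent more often there. This acts as negative damping and sustains an oscillation. The dual update keeps the average of $f_1(x^k)$ asymptotically nonpositive. By Jensen's inequality, the average of $x^k$ then lies strictly inside the feasible set, away from the optimum.

**Remark 3.** For a horizon $K$ and constant steps $(\beta K)^{-1/2}$ up to that horizon, $\varepsilon_K=O(\sqrt{\beta/K})$ when $\beta\ge1$. Optimizing $\beta$ in a bound that is linear in $q$ gives the rate $O(K^{-1/3})$. For smooth constraints, (6) gives $O(K^{-2/5})$. Corollary 1 gives $O(K^{-1/2})$ with a fixed $\beta$.

In particular, rule (c) closes the gap for arbitrary convex constraints, although it is a stricter condition for transmitting than (2). Thresholds based on a gradient bound are common in federated learning [5]. Here the multipliers absorb the remaining attenuation, so no rescaling by participation probabilities is needed.

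**Remark 4.** Theorem 3 covers the caps $\zeta'+\vartheta\sqrt{Z_k}$, which are stated in [1, Sec. IV-A] to guarantee vanishing expected violation. The argument behind that statement and [1, Corollary 1] treats the bound on $\|\lambda_i^kg_i(x^k)\|$ as independent of $k$. This need not hold when the cap grows, because an unheard user raises its multiplier and becomes even less likely to be heard.

## IV. Application to Two Classes of Problems

### A. Affine and Distance Constraints

Suppose that $\|g_i\|\equiv\ell_i>0$ on $\mathcal X$ for every user. This covers affine constraints and the signed distance functions of convex bodies. The mean weight with which user $i$ is received is $\phi_i(\lambda)=\lambda\Pr\{\beta P|h_i|^2\ge\lambda^2\ell_i^2\}$, and its supremum over $\lambda\geq0$ is

$$W_i=\frac{\sqrt{\beta P}}{\ell_i}\,\sup_{u>0}\,u\Pr\{|h_i|\ge u\}.$$

The next theorem allows each user its own cap and does not require a small outage level.

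**Theorem 4.** *Let $\|g_i\|\equiv\ell_i>0$ on $\mathcal X$ for all $i\in\mathcal N$, and let $\beta>0$.*

*(a) Suppose that some optimal multiplier vector has $\lambda_i^*<W_i$ for all $i$. Then any fixed caps with $\phi_i(\Lambda_i)>\lambda_i^*$ give*
$$\mathbb E|f_0(\hat x^k)-f^*|+\mathbb E\,V(\hat x^k)=O(\varepsilon_k),$$
*where $\varepsilon_k$ is evaluated at $\Lambda=\max_i\Lambda_i$.*

*(b) Suppose that no optimal multiplier vector has $\lambda_i^*\le W_i$ for all $i$. Then $\liminf_kV(\hat x^k)>0$ a.s., for all caps, fixed or time-varying.*

*Proof:* See Appendix D. ∎

For unit-power Rayleigh fading, $W_i=\sqrt{\beta P/(2e)}/\ell_i$. At the multiplier that attains $W_i$, the user is silent with probability $1-e^{-1/2}\approx0.39$. Exact convergence is thus compatible with frequent outages.

### B. Sums of Local Costs and Smart Grid Management

If users transmit the gradients of local costs directly, truncation can cause a first-order gap. For example, on $[-1,1]$, let one user have cost $x$ and be silent with probability $p$, and let the server have cost $-(1-p/2)x$. The total cost $px/2$ is minimized at $-1$. The mean update, however, descends $-px/2$ and leads to $+1$, where the gap is $p$.

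Alternatively, a sum $\sum_ic_i(x)$ of convex costs can be minimized in epigraph form, with objective $\sum_iy_i$, constraints $c_i(x)\le y_i$, and $y$ in a sufficiently large box. This costs $N$ extra symbols per round. If each $c_i$ has an $L$-Lipschitz gradient, then $\omega(s)\le Ls^2/2$. Under the hypotheses of Theorem 1, with the constants of the lifted problem, the asymptotic gap is at most $2\zeta LR^2q^2$.

The vehicle stage of the smart grid example in [1] has this form once its epigraph variables are bounded, with $L$ equal to the largest satisfaction parameter. For a fixed energy price, its gap is therefore $O(\beta^{-2})$.

## V. Conclusion

We determined the worst-case order of the optimality gap of DPD-AirComp with a fixed, sufficiently large cap and rare outages, for a class of channels that includes Rayleigh and Rician fading. The multipliers cancel the static effect of partial participation. What remains is caused by oscillation, and its size is set by the smoothness of the constraints at the optimum. A stricter participation rule removes this gap, whereas an unbounded cap can destroy feasibility.

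## Appendix A: Proof of Theorem 1 and Corollary 1

Let $\mathcal F_k$ be the history before round $k$, and let $p_i(s)=\Pr\{\beta P|h_i|^2\ge s^2\}$. Define

$$\mu_i^k=\mathbb E[\xi_i^k\lambda_i^k\mid\mathcal F_k]=\lambda_i^kp_i\big(\lambda_i^k\|g_i(x^k)\|\big),\qquad\phi_i(\lambda)=\lambda p_i(\lambda\ell_i),$$

where $\ell_i=\|g_i(x^*)\|$. By the density bound, both $\mu_i^k$ and $\phi_i(\lambda_i^k)$ lie in $[(1-q/2)\lambda_i^k,\lambda_i^k]$. The same bound gives $|p_i(s)-p_i(s')|\le\rho|s^2-s'^2|/(\beta P)$, and hence

$$|\mu_i^k-\phi_i(\lambda_i^k)|\le\frac{q\lambda_i^k}{G}\,\|g_i(x^k)-g_i(x^*)\|. \tag{8}$$

We first establish three lemmas.

**Lemma 1.** *For each fixed $x\in\mathcal X$,*

$$a_k\Big(f_0(x^k)-f_0(x)+\sum_i\mu_i^k\langle g_i(x^k),x^k-x\rangle\Big)\le\tfrac12\|x^k-x\|^2-\tfrac12\|x^{k+1}-x\|^2+\eta_k(x),$$

*where $\mathbb E\,\eta_k(x)\le M^2a_k^2/2$ and $\sum_k\eta_k(x)$ converges a.s.*

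*Proof:* Let $u^k$ be the vector that multiplies $a_k$ in (3), so that $\mathbb E[\|u^k\|^2\mid\mathcal F_k]\le M^2$. Nonexpansiveness of the projection and convexity of $f_0$ give the inequality with

$$\eta_k(x)=-a_k\big\langle u^k-\mathbb E[u^k\mid\mathcal F_k],x^k-x\big\rangle+\tfrac12a_k^2\|u^k\|^2.$$

The first terms are martingale differences with summable variances. The second terms are nonnegative with summable means. ∎

**Lemma 2.** *On every sample path, and for every $c\in[0,\phi_i(\Lambda)]$,*

$$\sum_{j<k}a_j\big(c-\phi_i(\lambda_i^j)\big)f_i(x^j)\le\Lambda^2+\tfrac12F^2S_k.$$

*For $c=0$ and time-varying caps, the same holds with $(\lambda_i^0)^2$ in place of $\Lambda^2$.*

*Proof:* Since $p_i$ is nonincreasing and at most one, $\phi_i(\lambda')-\phi_i(\lambda)\le\lambda'-\lambda$ whenever $\lambda'\ge\lambda\ge0$. Therefore, the function

$$U(\lambda)=\int_0^\lambda\big(\phi_i(\mathcal P_{[0,\Lambda]}[s])-c\big)\,ds$$

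satisfies $U(\lambda+s)\le U(\lambda)+sU'(\lambda)+s^2/2$ for all real $\lambda$ and $s$. It is nonincreasing on $(-\infty,0]$ and nondecreasing on $[\Lambda,\infty)$, so the projection in (4) cannot increase it. Thus,

$$U(\lambda_i^{j+1})\le U(\lambda_i^j)+a_j\big(\phi_i(\lambda_i^j)-c\big)f_i(x^j)+\tfrac12F^2a_j^2.$$

We sum over $j$ and use $|U'|\le\Lambda$. For the last claim, the same argument applies to $U(\lambda)=\int_0^{\lambda^+}\phi_i(s)\,ds$, which lies in $[0,\lambda^2/2]$. ∎

**Lemma 3.** *If $q\le1$, then*

$$\mu_i^k\langle g_i(x^k),x^k-x^*\rangle\ge\phi_i(\lambda_i^k)f_i(x^k)-\tfrac12\lambda_i^k\,\omega(2qR).$$

*Proof:* Write $d=x^k-x^*$, $g=g_i(x^k)$, $g^*=g_i(x^*)$, and $B=\langle g,d\rangle-f_i(x^k)$. By convexity, $B\ge-f_i(x^*)\ge0$. From (8), $|\langle g,d\rangle|\le G\|d\|$, and $\phi_i(\lambda_i^k)\ge\lambda_i^k/2$, we obtain

$$\mu_i^k\langle g,d\rangle\ge\phi_i(\lambda_i^k)f_i(x^k)+\tfrac12\lambda_i^k\big(B-2q\|d\|\,\|g-g^*\|\big). \tag{9}$$

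Convexity also gives $f_i(x^*+z)\ge\langle g,z\rangle-B$ for every $z$. Subtracting $\langle g^*,z\rangle$ and maximizing over $\|z\|\le s$ yields

$$s\|g-g^*\|\le B+\omega_i(s). \tag{10}$$

The choice $s=2q\|d\|\le2qR$ proves the lemma. ∎

*Feasibility.* Let $Y_k=\frac12\|x^k-\bar x\|^2+\frac12\|\lambda^k\|^2$. We apply Lemma 1 at $\bar x$, together with $(\lambda_i^{k+1})^2\le(\lambda_i^k+a_kf_i(x^k))^2$. In the resulting bound on $Y_{k+1}-Y_k$, user $i$ contributes $a_k$ times at most

$$\begin{aligned}\lambda_i^kf_i(x^k)+\mu_i^k\big(f_i(\bar x)-f_i(x^k)\big)&=\lambda_i^kf_i(\bar x)+(\lambda_i^k-\mu_i^k)\big(f_i(x^k)-f_i(\bar x)\big)\\&\le\lambda_i^k\big(-\gamma+\tfrac q2GR\big)\le-\tfrac\gamma2\lambda_i^k.\end{aligned}$$

Hence, with $\eta_k'=\eta_k(\bar x)+NF^2a_k^2/2$,

$$Y_{k+1}\le Y_k+a_k\big(GR-\tfrac\gamma2\|\lambda^k\|_1\big)+\eta_k'. \tag{11}$$

Put $y=(R^2+16\zeta^2)/2$. If $Y_k>y$, then $\|\lambda^k\|_1>4\zeta$, and the bracket in (11) is at most $-GR$. Since $Z_k\to\infty$ and $\sum_k\eta_k'$ converges, $Y_k\le y$ infinitely often. If $j$ is the last such index before $k$, then

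$$Y_k\le y+a_jGR+\sum_{l=j}^{k-1}\eta_l'.$$

It follows that $\limsup_kY_k\le y<\Lambda^2/2$ a.s. The cap is therefore eventually inactive, and from then on $\lambda_i^{k+1}\ge\lambda_i^k+a_kf_i(x^k)$. Consequently,

$$\sup_k\sum_{j<k}a_jf_i(x^j)<\infty\quad\text{a.s.}, \tag{12}$$

and convexity gives $V(\hat x^k)=O(1/Z_k)$.

*Optimality.* We sum Lemma 1 at $x^*$, apply Lemma 3, and then apply Lemma 2 with $c=\frac\Lambda2\mathbb 1\{f_i(\hat x^k)>0\}$. This choice is allowed because Lemma 2 is pathwise and $\phi_i(\Lambda)\ge\Lambda/2$. By convexity,

$$\mathcal E(\hat x^k)\le\frac{R^2+2N\Lambda^2+NF^2S_k+2\sum_{j<k}\eta_j(x^*)}{2Z_k}+\frac{\omega(2qR)}2\,\mathrm{av}_k\big[\|\lambda\|_1\big].$$

Summing (11) gives

$$\frac\gamma2\,\mathrm{av}_k\big[\|\lambda\|_1\big]\le GR+\frac{Y_0+\sum_{j<k}\eta_j'}{Z_k}.$$

In each display, the term divided by $Z_k$ has mean at most $\varepsilon_k$ and tends to zero a.s. This proves Theorem 1.

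*Corollary 1.* It suffices to prove Lemma 3 without its last term. In case (a), $\mu_i^k=\phi_i(\lambda_i^k)$, and the claim follows from $B\ge0$. The same holds in case (c) once $\phi_i$ is defined with $\ell_i=G$. In case (b), $B\ge m\|d\|^2/2$ and $\omega_i(s)\le\kappa ms^2/2$. Then (10) with $s=4q\|d\|$ gives

$$4q\|d\|\,\|g-g^*\|\le(1+16\kappa q^2)B\le2B,$$

so the last term of (9) is nonnegative. ∎

## Appendix B: Proof of Theorem 2

All three parts follow from one lemma.

**Lemma 4.** *In the setting of Theorem 2, let $f_1$ be convex and continuously differentiable, with $f_1(0)=0$ and*

$$\nabla f_1(t,0)=\big(1+b(t)v(t),\,1+v(t)\big),\qquad|t|\le\tfrac12.$$

*Assume that $0\le b\le1$, that $0\le v(t)/t\le1$ for $t\ne0$, and that $v(t)>0$ for $t>0$. Put $e(t)=f_1(t,0)-t$. If $b\le\delta$ on $[-r,r]$ for some $r\in(0,\frac12]$, then $\Gamma\ge e(r/60)$ a.s.*

*Proof:* Write $f(t)=f_1(t,0)$. Then $f'\in[\frac12,\frac32]$, and $e$ is convex with $0\le e(t)\le t^2/2$. Thus $x^*=0$, $f^*=0$, and Assumption 1 holds with the stated constants and $\bar x=(-\frac12,0)$. Since $\zeta=9$, Theorem 1 applies.

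Let $t^k$ be the first coordinate of $x^k$. The state $z^k=(t^k,\lambda^k)$ obeys

$$z^{k+1}=\mathcal P_{\mathcal B}[z^k+a_kw^k],\qquad\mathcal B=[-\tfrac12,\tfrac12]\times[0,\Lambda].$$

Given $\mathcal F_k$, the increment $w^k$ has a uniformly bounded fourth moment, a second moment of at least $\beta\sigma^2/2$, and mean $\bar w(z^k)$, where

$$\bar w(t,\lambda)=\big(1-T(t,\lambda),\,f(t)\big),\qquad T(t,\lambda)=\lambda f'(t)\,p_1\big(\lambda\|\nabla f_1(t,0)\|\big).$$

Call $\varphi:\mathbb R^2\to\mathbb R$ a *test function* if it is bounded, has a bounded Lipschitz gradient, and satisfies $\varphi\circ\mathcal P_{\mathcal B}=\varphi$. Taylor's formula and martingale convergence, as in Lemma 1, show that for every test function

$$\varphi(z^k)-\sum_{j<k}a_j\langle\nabla\varphi(z^j),\bar w(z^j)\rangle\quad\text{converges a.s.} \tag{13}$$

*Step 1: The mean dynamics gain energy near the rest point.* Let $\phi(\lambda)=T(0,\lambda)$. Since $q\le1/9$, its difference quotients on $[0,\Lambda]$ lie in $[1-3q/2,1]\subset[\frac12,1]$, and $\phi(\bar\lambda)=1$ for a unique $\bar\lambda\in[1,\frac{18}{17}]$. Extend $f$ and $\phi$ to $\mathbb R$ with slope one, and define

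$$H(t,\lambda)=\int_0^tf(s)\,ds+\int_{\bar\lambda}^\lambda(\phi(s)-1)\,ds.$$

This function is $\frac12$-strongly convex with a $\frac32$-Lipschitz gradient. With $z^\circ=(0,\bar\lambda)$, it satisfies

$$\tfrac14\|z-z^\circ\|^2\le H(z)\le\tfrac34\|z-z^\circ\|^2,\qquad\|\nabla H\|^2\le3H. \tag{14}$$

Now let $|t|\le r$ and $\lambda\in[\frac12,2]$. We have $\|\nabla f_1(t,0)\|^2=2+cv$, where $c=2+v+b(2+bv)\in[\frac32,5]$. The corresponding thresholds on $|h_1|^2$ are at most $18/(\beta P)<u_0$. Hence, for some $\tilde\rho\in[\rho_0,\rho]$,

$$\phi(\lambda)-T(t,\lambda)=Q\,v(t),\qquad Q=\lambda\Big(\frac{\tilde\rho\lambda^2c}{\beta P}-b\,p_1\big(\lambda\|\nabla f_1(t,0)\|\big)\Big)\in\Big[\frac\delta4,1\Big]. \tag{15}$$

The lower bound holds because the first term in the bracket is at least $3\delta/2$, while $b\le\delta$. The upper bound follows from $40\rho/(\beta P)\le q$.

Put $\bar H=r^2/4$. By (14), the set $\{H<\bar H\}$ lies in $(-r,r)\times(\frac12,2)$, and thus in the interior of $\mathcal B$. On this set,

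$$J:=\langle\nabla H,\bar w\rangle=f(t)\big(\phi(\lambda)-T(t,\lambda)\big)\ge\tfrac\delta8\,t\,v(t)\ge0. \tag{16}$$

Let $\chi(s)=s-s^2/4$ on $[0,2]$, and $\chi(s)=1$ for $s\ge2$. For $0<\tau\le\bar H/2$, the function $\varphi_\tau=\chi(H/\tau)$ equals one outside $\{H<\bar H\}$ and is a test function. By (14), its gradient is $(5/\tau)$-Lipschitz. By (16), $\langle\nabla\varphi_\tau,\bar w\rangle\ge0$ on $\mathcal B$.

Write $H_k=H(z^k)$, and apply (13) with $\tau=\bar H/2$. The sum is nondecreasing and $\varphi_\tau$ is bounded, so both converge. Therefore, a.s.,

$$\min\{H_k,\bar H\}\to H_\infty\in[0,\bar H],\qquad\sum_ka_k\,\chi'(2H_k/\bar H)\,J(z^k)<\infty. \tag{17}$$

*Step 2: $H_\infty>0$ a.s.* Let $A\ge1$ be a constant to be chosen, and take $k$ so large that $\tau=A\sum_{j\ge k}a_j^2\le\bar H/2$. For $j\ge k$, put $\alpha_j=a_j^2/\tau$ and $y_j=\varphi_\tau(z^j)$, so that $\sum_{j\ge k}\alpha_j=1/A$. Below, $C$ denotes constants that do not depend on $j$, $k$, or $A$.

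The Lipschitz bound on $\nabla\varphi_\tau$ always gives

$$\mathbb E[y_{j+1}-y_j\mid\mathcal F_j]\ge-C\alpha_j. \tag{18}$$

Suppose that $H_j\le\tau$, and let $\Delta=H(z^j+a_jw^j)-H_j$. Strong convexity and (16) give $\mathbb E[\Delta\mid\mathcal F_j]\ge\beta\sigma^2a_j^2/8$. Smoothness and (14) give $\mathbb E[\Delta^2\mid\mathcal F_j]\le C(a_j^2H_j+a_j^4)$. Moreover,

$$y_{j+1}-y_j\ge\chi'(H_j/\tau)\frac\Delta\tau-\frac{\Delta^2}{4\tau^2},\qquad\chi'(H_j/\tau)\ge\frac12,\qquad\frac{H_j}\tau\le\frac43y_j.$$

With $c_1=\beta\sigma^2/32$, we conclude that

$$\mathbb E[y_{j+1}-y_j\mid\mathcal F_j]\ge\alpha_j\big(2c_1-Cy_j-C/A\big).$$

If instead $H_j>\tau$, then $y_j\ge3/4$, and we use (18). Thus there is a constant $C_1$, independent of $A$, such that in both cases and for all large $A$,

$$\mathbb E[y_{j+1}\mid\mathcal F_j]\ge(1-C_1\alpha_j)y_j+c_1\alpha_j.$$

Fix such an $A\ge2C_1$. Then $\prod_{j\ge k}(1-C_1\alpha_j)\ge\frac12$, and iterating gives $\liminf_j\mathbb E[y_j\mid\mathcal F_k]\ge c_1/(2A)$. Since $y_j\le1$, and $y_j\to0$ on $\{H_\infty=0\}$, we obtain

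$$\Pr\{H_\infty>0\mid\mathcal F_k\}\ge\frac{c_1}{2A}\quad\text{for all large }k.$$

By Lévy's zero-one law, the left side tends to $\mathbb 1\{H_\infty>0\}$. Hence $H_\infty>0$ a.s.

*Step 3: Energy forces primal motion.* For each $s\in(0,r]$, we claim that

$$\liminf_k\mathrm{av}_k[|t|]\ge s/20\quad\text{a.s. on }\{H_\infty>s^2/5\}. \tag{19}$$

Put $\theta=s/8\le1/16$. Consider a point of $\mathcal B$ with $H>s^2/5$ and $|t|\le\theta$. By (14), $|\lambda-\bar\lambda|\ge s/2$. We show that

$$\big(T(t,\lambda)-1\big)\,\mathrm{sgn}(\lambda-\bar\lambda)\ge\theta. \tag{20}$$

For $\lambda\in[\frac12,2]$, this follows from $|\phi(\lambda)-1|\ge2\theta$ and from (15), which gives $|T-\phi|\le\theta$. For $\lambda<\frac12$, we have $T\le\frac34$. For $\lambda>2$, we have $T\ge2\cdot\frac{15}{16}\cdot\frac{17}{18}>\frac54$.

Let $\psi(u)=2\int_0^u(1-|u'|)^+du'$, which equals $\mathrm{sgn}(u)$ for $|u|\ge1$. Then

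$$\varphi(t,\lambda)=\psi(t/\theta)\,\psi\big((\lambda-\bar\lambda)/\theta\big)$$

is a test function. By (20) and $|f(t)|\le\frac32|t|$, wherever $H>s^2/5$ we have

$$\langle\nabla\varphi,\bar w\rangle\le-2\Big(1-\frac{|t|}\theta\Big)^++\frac{3|t|}\theta\le-2+\frac{5|t|}\theta.$$

By (13), the weighted average of the left side along the iterates tends to zero. This proves (19).

*Step 4: $H_\infty=\bar H$ a.s.* Suppose that $0<H_\infty<\bar H$. Then the iterates eventually stay in the interior of $\mathcal B$, so (4) telescopes and $\mathrm{av}_k[f(t)]\to0$. Since $f(t)\le2t^+-|t|/2$, applying (19) with a small rational $s$ gives $\liminf_k\mathrm{av}_k[t^+]>0$.

The function $tv(t)$ is continuous, nonnegative, and positive for $t>0$. Hence $\liminf_k\mathrm{av}_k[tv(t)]>0$. Also, $\chi'(2H_k/\bar H)$ has a positive limit. In view of (16) and $Z_k\to\infty$, this contradicts (17).

*Step 5: The gap.* By Step 4, (19) applies with $s=r$. The gap has the two expressions

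$$f_0(\hat x^k)-f^*=\mathrm{av}_k[e(t)]-\mathrm{av}_k[f(t)]=\mathrm{av}_k[|t|]-2\,\mathrm{av}_k[t^+].$$

If $\mathrm{av}_k[t^+]\ge r/60$, the first expression is at least $e(r/60)-o(1)$, by $e(t)\ge e(t^+)$, Jensen's inequality, and (12). Otherwise, the second is at least $r/60-o(1)$, and $r/60\ge e(r/60)$. ∎

It remains to exhibit the constraints.

*(a)* Let $\Theta$ be the even function with $\Theta(0)=0$ and

$$\Theta'(s)=\min\{\Omega(s/2)/s,\ s/\delta\},\qquad s>0.$$

This derivative is positive, continuous, and nondecreasing, and it tends to zero at the origin. Take

$$f_1(x)=x_1+x_2+\Theta(x_2+\delta x_1).$$

Then $\omega(s)\le\Theta(2s)\le2s\Theta'(2s)\le\Omega(s)$. Lemma 4 applies with $b=\delta$, $v(t)=\Theta'(\delta t)$, and $r=\frac12$. For $0<t\le\frac12$,

$$e(t)=\Theta(\delta t)\ge\tfrac{\delta t}2\,\Theta'\big(\tfrac{\delta t}2\big)=\min\{\Omega(\delta t/4),\,\delta t^2/4\}\ge t\,\Omega(\delta t/4).$$

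Setting $t=1/120$ gives the claim.

*(b)* Take

$$f_1(x)=x_1+x_2+\tfrac12(x_2+\delta x_1)^2+\tfrac12x_2^2.$$

Its Hessian has determinant $\delta^2$ and trace at most $3$, so its condition number is at most $9/\delta^2$. Lemma 4 applies with $b=\delta$, $v(t)=\delta t$, $r=\frac12$, and $e(t)=\delta^2t^2/2$.

*(c)* Take

$$f_1(x)=x_1+x_2+\tfrac12\Big(\big(x_2+(x_1^+)^n/n\big)^+\Big)^2.$$

This function is convex, and $\omega(s)\le2s^2$ on $[0,1]$. Lemma 4 applies with $b(t)=(t^+)^{n-1}$, $v(t)=(t^+)^n/n$, $r=\delta^{1/(n-1)}$, and $e(t)=(t^+)^{2n}/(2n^2)$. The claim follows with $c_n=60^{-2n}/(2n^2)$. ∎

## Appendix C: Proof of Theorem 3

Define $\underline\lambda^1=0$ and $\underline\lambda^{k+1}=\min\{\Lambda_k,\underline\lambda^k+a_k/2\}$. This deterministic sequence tends to infinity, and $\lambda^k\ge\underline\lambda^k$ as long as $x^1,\dots,x^{k-1}\ge\frac12$. By Markov's inequality, $\phi_1(\lambda)\le\beta P\,\mathbb E|h_1|^2/\lambda$.

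Since $\xi^k\lambda^k\le\sqrt{\beta P}\,|h_1^k|$, the increments of the martingale

$$X_k=\sum_{j<k}a_j\big(\xi^j\lambda^j-\phi_1(\lambda^j)+\sqrt\beta\,n^j\big)$$

have conditional variances $O(a_j^2)$, uniformly in the state. We can therefore choose $k_0$ with two properties. First, $\phi_1(\lambda)\le1$ whenever $k\ge k_0$ and $\lambda\ge\underline\lambda^k$. Second, by Doob's inequality, $\sup_{k\ge k_0}|X_k-X_{k_0}|\le\frac14$ with conditional probability at least $\frac12$ given $\mathcal F_{k_0}$.

Because the noise is Gaussian, the event $x^1=\dots=x^{k_0}=1$ has positive probability. So does its intersection with the event that the above supremum is at most $\frac14$.

On this intersection we argue by induction. Let $k>k_0$, and suppose that $x^1,\dots,x^{k-1}\ge\frac12$ and $x^k<1$. Let $j\ge k_0$ be the last index before $k$ with $x^j=1$. The projection at the upper endpoint is inactive between $j$ and $k$, so

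$$x^k\ge1+\sum_{l=j}^{k-1}a_l\big(1-\phi_1(\lambda^l)\big)-(X_k-X_j)\ge\tfrac12.$$

This completes the induction. ∎

## Appendix D: Proof of Theorem 4

Here $\mu_i^k=\phi_i(\lambda_i^k)\in[0,W_i]$. By convexity, for every $x\in\mathcal X$,

$$\mu_i^k\langle g_i(x^k),x^k-x\rangle\ge\phi_i(\lambda_i^k)f_i(x^k)-W_if_i(x)^+. \tag{21}$$

*(a)* We use Lemma 1 and (21) at $x^*$, and Lemma 2 with cap $\Lambda_i$ and $c=\phi_i(\Lambda_i)\mathbb 1\{f_i(\hat x^k)>0\}$. This gives

$$\mathbb E\Big[f_0(\hat x^k)-f^*+\sum_i\phi_i(\Lambda_i)f_i(\hat x^k)^+\Big]\le\varepsilon_k.$$

By (5), $\sum_i(\phi_i(\Lambda_i)-\lambda_i^*)\,\mathbb E[f_i(\hat x^k)^+]\le\varepsilon_k$, so $\mathbb E\,V(\hat x^k)=O(\varepsilon_k)$. Again by (5), $|f_0-f^*|\le f_0-f^*+2\zeta V$, which bounds the objective error.

*(b)* By the minimax theorem,

$$f_W:=\min_{x\in\mathcal X}\Big(f_0(x)+\sum_iW_if_i(x)^+\Big)=\max_{0\le\lambda_i\le W_i}\ \min_{x\in\mathcal X}\Big(f_0(x)+\sum_i\lambda_if_i(x)\Big).$$

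The maximum is attained, and by hypothesis no maximizer is an optimal multiplier vector. Hence $f_W<f^*$. Let $x_W$ attain the minimum on the left.

By (2), $\|\xi_i^k\lambda_i^kg_i(x^k)\|\le\sqrt{\beta P}\,|h_i^k|$. Lemma 1 therefore holds for arbitrary caps, with a different finite $M$. We combine it with (21) at $x_W$ and with Lemma 2 for $c=0$, and obtain $\limsup_kf_0(\hat x^k)\le f_W$ a.s. Finally, (5) gives $\liminf_kV(\hat x^k)\ge(f^*-f_W)/\zeta>0$. ∎
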